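# Terminating Preference Elicitation on a Hidden Axis

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing that preferences are single peaked is usually expected to simplify elicitation. Walsh asked how hard it is to decide whether the winner is already fixed when votes are promised to be single peaked, but the axis is not given. We prove that this promise can make the problem harder. With arbitrary pairwise answers, it is coNP-complete for plurality, Borda and every Condorcet consistent rule. Our main results concern agents who reveal their rankings from the top down. For a scoring vector with $m$ entries and $r$ linear pieces, termination can then be decided in time $m^{O(r)}$ times a polynomial. We prove a converse for every convex or concave scoring rule that has polynomially bounded integer scores and scores first place above second. If the number of pieces grows at least like $m^\varepsilon$, the problem is coNP-complete, even when votes are unweighted and each agent has named only one or two candidates. The same lower bound holds for the Dowdall rule. These hard cases become polynomial if we either reveal the axis or withdraw the promise.

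## 1 Introduction

When a group of agents chooses a candidate by voting, the winner is often fixed long before every ranking is known. We would like to notice this and stop asking questions. Walsh [20] showed that the cost of noticing depends on the form of the questions. He also showed that it can fall when preferences are single peaked along a given axis. Termination is then polynomial for the cup rule, as it is for plurality, Borda and veto. He left open the case in which we know that an axis exists but not what it is. We study how far his positive results extend to this case.

We first consider arbitrary pairwise answers. Here the results for the cup, plurality and Borda rules do not extend unless P = NP. This is perhaps to be expected, as it is NP-complete just to decide whether such answers fit some axis [6].

We then consider agents who reveal their rankings from the top down. This includes eliciting whole votes. The possible axes are now easy to describe, and we prove that termination is polynomial for all four rules. More generally, it is polynomial for any scoring rule with a bounded number of linear pieces.

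Finally, we show that this algorithm is close to the limit. Consider convex or concave rules with polynomially bounded integer scores whose first two scores differ. For *every* such rule with polynomially many pieces, termination is coNP-complete. If SAT has no subexponential algorithm, in a sense made precise in Corollary 1, these are exactly the coNP-hard rules in the class. This is surprising, since termination is polynomial for every scoring rule on unrestricted partial orders [12, 21]. The hardness does not come from finding an axis, which is trivial in our instances. It comes from choosing the axis that most helps a challenger.

## 2 Background

There are $m$ candidates, and a *vote* is a total order on them. Votes may carry positive integer weights, written in binary. Our algorithms allow weights, and our lower bounds do not use them.

An *axis* is a left to right order of the candidates. A vote is *single peaked* on it if, for every $t$, the top $t$ candidates form an interval. If all votes are single peaked on one axis and the total weight is odd, some candidate beats every other by a majority [1]. *Condorcet consistent* rules, such as the cup and Copeland rules, elect this candidate.

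An *incomplete profile* gives a partial order for each agent. It is *truncated* if each agent has revealed an initial part of their vote, possibly empty or complete, and nothing more. An axis is *compatible* with a profile if some completion is single peaked on it.

A *scoring rule* gives, in time polynomial in $m$, a rational vector $s_1\ge\dots\ge s_m=0$. A candidate receives $s_t$ for each vote ranking it in place $t$, and the highest total wins. As in [20], any candidate tied for the highest total can win. Our theorems also hold if ties are broken by a fixed order. We use the following terms.

**Gaps and pieces.** The *gaps* are $d_t=s_t-s_{t+1}$. Index $t$ is a *kink* if $d_t\ne d_{t+1}$. The number of *pieces* is one more than the number of kinks. We write $r(m)$ for the largest number of pieces in the rule's vectors for at most $m$ candidates. Borda has one piece, plurality and veto have two, and $k$-approval has at most three.

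**Regular rules.** A rule is *regular* if its scores are integers bounded by a polynomial in $m$, it has $s_1>s_2$, and the gaps of each vector are non-increasing (convex) or non-decreasing (concave). Examples are plurality, Borda, and $s_t=(m-t)^2$.

**Dowdall.** This rule scores place $t$ in proportion to $1/t$. We normalize it to $s_t=4/t-4/m$.

## 3 Elicitation on a hidden axis

**Definition 1 (HIDDEN AXIS ELICITATION OVER).**

**Input:** an incomplete profile, and one compatible axis as evidence that the promise can be kept.

**Output:** true iff only one candidate can win, over all completions that are single peaked on *some* axis.

We call this problem HAEO. It is in coNP for any polynomial-time rule, since we can exhibit two possible winners together with their completions and axes. Supplying an axis only strengthens our lower bounds. Our algorithms do not need it.

### 3.1 Pairwise answers

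A rule *respects large majorities* if, for some polynomial $\pi$, a candidate is the sole winner whenever the agents ranking it first outnumber the rest by a factor greater than $\pi(m)$. Plurality, STV and all Condorcet consistent rules qualify with $\pi=1$. Borda qualifies with $\pi=m$.

**Theorem 1.** *For every polynomial-time rule that respects large majorities, HAEO is coNP-complete with unweighted votes.*

*Proof.* As in [6], we can require $z$ to lie between $u$ and $v$ on the axis by using two agents. One reveals only $z>u$ and $v>u$. The other reveals only $z>v$ and $u>v$. They impose no other constraint.

We adapt Opatrny's reduction [14] from the NP-complete problem of two-colouring a set so that no triple in a given list is monochromatic [7]. There are candidates $c$ and $y$, and one candidate for each element. Triple $j$ has candidates $u_j,v_j,w_j$ for the occurrences of its three elements, and a further candidate $z_j$. We require that:

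- $c$ lies between each element and each occurrence of that element;
- $z_j$ lies between $u_j$ and $v_j$;
- $y$ lies between $z_j$ and $w_j$.

One compatible axis lists the elements, then $c$, then $u_1z_1v_1u_2z_2v_2\cdots$, then $y$, and then all the $w_j$.

Add a large majority of agents who reveal only that $c$ is above every other candidate except $y$, making the total number of agents odd. On any axis they can all rank $c$ first, so $c$ can win. If $y$ is not adjacent to $c$, they prefer $c$ to its neighbours and must rank it first. If $y$ is adjacent to $c$, they can all rank $y$ first. Hence elicitation is not over iff the requirements can be met with $c$ and $y$ adjacent.

Given such an axis, colour each element by the side of the pair $c,y$ on which it lies. A monochromatic triple would put $u_j,v_j,w_j$, and therefore $z_j$, on one side. This violates the third requirement.

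Conversely, given a valid colouring, put the two colours on opposite sides of the pair, and put each occurrence opposite its element. One of $u_j,v_j$ lies opposite $w_j$. Insert $z_j$ immediately beside it, facing the other one. All the requirements then hold. ∎

### 3.2 Truncated votes

For a scoring rule, take any single peaked completion and a winner $c$ in it. Elicitation is over iff, for each $y\ne c$, the score of $y$ minus the score of $c$ is always negative. We call this difference the *margin*, and seek to maximize it.

Fix a compatible axis with positions $1,\dots,m$. By reflection, assume that $c$ is at $p$ and $y$ is at $q>p$. The agents can now be completed independently. Suppose an agent's revealed set $U$ occupies $[x,x']$. Write $\operatorname{rk}$ for a revealed rank. The agent's largest margin is as follows.

| Revealed set | Largest margin |
|---|---|
| empty | $s_1-s_{m-p+1}$ |
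| contains $c$ and $y$ | $s_{\operatorname{rk}(y)}-s_{\operatorname{rk}(c)}$ |
| contains $y$ but not $c$ | $s_{\operatorname{rk}(y)}-s_{m-p+1}$ |
| contains $c$ but not $y$ | $s_{q-x+1}-s_{\operatorname{rk}(c)}$ |
| right of $y$ | $s_{x'-q+1}-s_{m-p+1}$ |
| between $c$ and $y$ | $s_{q-x+1}-s_{m-p+1}$ |
| left of $c$ | $\max\{s_{\rho+q-p}-s_\rho : p-x+1\le\rho\le p\}$ |

Indeed, an agent whose peak can lie right of $c$, and who has not yet ranked $c$, should reach $y$ at once and then exhaust that side before ranking $c$. An agent who has ranked $c$ should simply reach $y$ at once. In the last row, $c$ can take any rank $\rho$ in the stated range, and the best rank for $y$ is then $\rho+q-p$.

**Theorem 2.** *For every scoring rule on weighted truncated profiles, termination is polynomial if completions must be single peaked on a given axis. HAEO is polynomial if no agent has revealed more than one candidate.*

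*Proof.* For the first claim, add up the entries of the table. For the second, try all $y,p,q$. The margin from the supporters of any other candidate depends only on that candidate's position. A maximum weight perfect matching of these candidates to the remaining positions gives the best axis. ∎

Longer answers join candidates into blocks, and ordering these blocks is a scheduling problem.

**Theorem 3.** *On weighted truncated profiles, HAEO can be decided in time $m^{O(r)}$ times a polynomial in the input size, for any scoring vector with $r$ pieces. It is also polynomial for the vector $s_t=2^{m-t}-1$, and for Condorcet consistent rules when the total weight is odd.*

*Proof.* An axis is compatible iff every prefix of every revealed ranking is an interval. The compatible axes are therefore the leaf orders of a PQ-tree, which can be built in polynomial time [2, 6]. The children of a P-node may be permuted freely, while those of a Q-node may only be reversed.

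Attach each agent with $U\neq\emptyset$ to the lowest node whose leaves include $U$. Then $U$ is either the whole leaf set of that node or a union of consecutive children of a Q-node. Otherwise, reversing a child or permuting the children would break the interval. Agents with $U=\emptyset$ contribute a constant once $p$ is fixed.

Try all $y$ and $p<q$. Let $|v|$ be the number of leaves of node $v$. Let $A(v,x)$ be the largest weighted margin from the agents attached in its subtree when its leaves occupy $[x,x+|v|-1]$. We set a leaf's entry to $-\infty$ if it conflicts with $c$ being at $p$ and $y$ at $q$. We compute $A$ from the leaves up. At a Q-node we try both directions. At a P-node, the agents attached to the node itself contribute a known amount, so it remains to order the children.

Each of the last three rows of the table is piecewise affine in $x$ or $x'$, with $O(r)$ pieces. For the last row, note that $s_{\rho+q-p}-s_\rho$ has $O(r)$ pieces, and that taking a running maximum splits each into at most two. Mark $p$, $q$ and the ends of all these pieces. Call a maximal run of unmarked positions a *segment*. For a child $u$ lying inside a segment $\sigma$,
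$$A(u,x)=\lambda_\sigma\,\omega(u)\,x+\text{a constant depending on }u\text{ and }\sigma.$$
Here $\lambda_\sigma$ is the slope on $\sigma$, and $\omega(u)$ is the weight of the agents attached in the subtree of $u$.

Enumerate which children cover the marked positions, and where they start. There are $m^{O(r)}$ choices. The other children must fill $O(r)$ free stretches, each inside a segment. Swapping a child $u$ with its right neighbour $u'$ in a stretch changes the margin by
$$\lambda_\sigma\big(\omega(u)|u'|-\omega(u')|u|\big).$$
So we may assume that each stretch is sorted by decreasing $\omega(u)/|u|$, starting from the left if $\lambda_\sigma\le0$ and from the right otherwise. Process the children in this common order, appending each to one of the stretches. A dynamic program that records the filled length of each stretch has $m^{O(r)}$ states. This proves the first claim.

For $s_t=2^{m-t}-1$, mark only $p$ and $q$. The last row of the table is constant, so the order left of $c$ is irrelevant. In the other two segments, a child whose near end is at distance $x$ from $y$ has value $2^{-x}C(u)$ plus a constant. By reflection, $C(u)$ is the same on both sides. An exchange of neighbours now sorts each stretch outwards from $y$ by decreasing $C(u)/(1-2^{-|u|})$. The same dynamic program applies.

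For a Condorcet consistent rule, maximize the majority margin of $y$ over $c$ instead. An agent contributes $-1$ if they have revealed $c>y$ or if $U$ lies left of $c$. Otherwise they can contribute $+1$. Marking $p$ and $q$ makes every slope zero. ∎

Top-down elicitation therefore preserves tractability for the cup, plurality, Borda and veto rules. We next show that it does not do so for scoring rules in general.

## 4 Ballots of length two

We reduce from BIN PACKING in the following form. We are given $K$, $B$ and positive integers with sum $KB$, all in unary. We ask whether the integers can be divided into $K$ bags, each with sum $B$. This is NP-complete [7].

A *rod* is a sequence $(\delta_1,\dots,\delta_L)$ of rationals, which may be negative. When placed at $t$, it covers $t,\dots,t+L-1$ and *earns* $\sum_i\delta_i s_{t+i-1}$. A *placement* in an interval $I$ puts all the rods of a family on disjoint positions of $I$. Its *value* is their total earnings.

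**Definition 2.** A *$(K,B)$-frame* on $I$ is a number $V$ and a family of rods of total length $|I|-KB$, such that:

- some placement has value $V$;
- every placement has value $V$ or at most $V-1$;
- in every placement of value $V$, the uncovered positions form $K$ maximal runs of length $B$.

A frame thus cuts the interval into bins. The next lemma turns it into an election.

**Lemma 1.** *Suppose $d_1\ge1$ and $s_2\ge1$. From a BIN PACKING instance and a $(K,B)$-frame on $[2,m-1]$, we can construct a profile in which elicitation is over iff there is no packing. It has an odd number of unweighted agents, each revealing their top one or two candidates. The time taken is polynomial in the input length, $m$, $s_1$ and the largest absolute entry of a rod.*

*Proof.* For each integer to be packed, add a rod of zeros of that length. The rods now fill $[2,m-1]$. The best value is $V$ if there is a packing, and at most $V-1$ otherwise.

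*Making the entries positive integers.* Multiply all entries by $Z=\lceil 8ms_1\rceil$ and round them to nearest integers. Rounding changes any value by at most $ms_1$. Let $S$ be the sum of the absolute values of the rounded entries. Add an integer $N>2S+Z|V|+4ms_1$ to every entry. Since the rods fill the interval, this adds the same amount to every value. Put
$$\theta=ZV+N\sum_{t=2}^{m-1}s_t-4ms_1>0 .$$
The new best value $M$ satisfies
$$M\ge\theta+3ms_1\ \text{ if there is a packing},\qquad M\le\theta-3ms_1\ \text{ otherwise}.\tag{1}$$

*The profile.* There are candidates $c$ and $y$. For each rod, with new entries $(n_1,\dots,n_L)$, there are candidates $z_1,\dots,z_L$. This makes $m$ candidates. We let $n_1$ agents name only $z_1$. For each $i\ge2$, we let $n_i$ agents name $z_i$ and then $z_{i-1}$. Call all these the *rod agents*, and let $n_0$ be their number.

Choose an integer $D>n_0s_1$ and an integer $e$ with $\theta\le ed_1\le\theta+2d_1$. Add $D$ agents who name $y$ and then $c$, and $D+e$ agents who name $c$ and then $y$. Either parity of $e$ is available, so we can make the total odd.

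The compatible axes are precisely the arrangements of the rods and the pair $c,y$, in any order and with any of them reversed. Since $D(s_1+s_2-2s_3)\ge D>n_0s_1$, both $c$ and $y$ outscore all other candidates in every completion. The margin of $y$ over $c$ is the margin from the rod agents minus $ed_1$.

*The largest margin from the rod agents is $M$.* Reflect and number the axis so that $c$ is at $0$ and $y$ is at $1$. An agent whose rod lies to the left prefers $c$ to $y$, and contributes at most $0$. Consider an agent whose rod lies to the right, and whose rightmost named candidate is at $t$. This agent ranks $y$ no better than place $t$, and so contributes at most $s_t$.

Moving all left rods to the far right can only increase these upper bounds. With all rods on the right, the bounds are attained: each agent proceeds directly to $y$ and ranks $c$ last.

A rod in the order $z_1,\dots,z_L$ then contributes exactly its earnings. A reversed rod contributes as though its entries were
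$$(0,\ n_L,\ \dots,\ n_3,\ n_2+n_1).$$
For $1\le j<L$, the first $j$ of these sum to at most $(j-1)N+S$. The first $j$ forward entries sum to at least $jN-S$, which is larger. The two totals are equal and $s$ is non-increasing, so summation by parts shows that reversal never helps. The largest margin from the rod agents is therefore $M$.

*Conclusion.* If there is no packing, (1) gives $M<ed_1$, and $c$ is always the sole winner. If there is a packing, then $M>ed_1$, and $y$ is the sole winner of some completion. Putting all rods to the left of $c$ makes $c$ the sole winner of another. ∎

Two short frames already give strong lower bounds.

**Theorem 4.** *For the Dowdall rule, HAEO is coNP-complete, even if votes are unweighted and each agent has revealed only their top one or two candidates.*

*Proof.* Let $m=K(B+2)+2$ and $t_j=2+(j-1)(B+2)$ for $j=1,\dots,K$. The ratio $\rho_t=d_{t+1}/d_t=t/(t+2)$ is increasing. Let $\theta_j$ be the midpoint of $\rho_{t_j-1}$ and $\rho_{t_j}$, and let rod $j$ be $m^4(-\theta_j,1)$.

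Moving this rod from $t$ to $t+1$ changes its earnings by $m^4d_t(\theta_j-\rho_t)$. Both $d_t$ and $|\theta_j-\rho_t|$ are at least $m^{-2}$. So the change is at least $1$ for $t<t_j$, and at most $-1$ for $t\ge t_j$. Each rod therefore earns most at $t_j$, by at least $1$. The rods form a frame on $[2,m-1]$, and Lemma 1 applies. ∎

By Theorem 2, the length two cannot be reduced unless P = NP. The exponent in Theorem 3 is also nearly optimal.

**Theorem 5.** *Let the scoring vector be part of the input, and let $X$ be the input size. Unless the Exponential Time Hypothesis (ETH) fails, there is no $f(r)X^{o(r/\log r)}$ algorithm for HAEO on truncated profiles, for any computable $f$. This holds for convex integer vectors and unweighted ballots of length at most two.*

*Proof.* Jansen, Kratsch, Marx and Schlotter [11] prove that, under ETH, unary bin packing with $K$ bins has no $f(K)X^{o(K/\log K)}$ algorithm. Adding unit items makes the total exactly $KB$.

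Let $m=K(B+3)+2$ and $d_{m-1}=1$. Let $d_t-d_{t+1}$ be $1$ at the positions $t=2+(j-1)(B+3)$ for $j=1,\dots,K$, and $0$ elsewhere. This vector has $K+1$ pieces and $s_1\le(K+1)m$. The rod $(1,-2,1)$ earns $1$ at a kink and $0$ elsewhere. Thus $K$ copies of it form a frame with $V=K$, and Lemma 1 applies. ∎

## 5 Regular scoring rules

In the last proof we were free to choose the scores. We now give our main result, in which the kinks may have any sizes and locations allowed by regularity.

**Theorem 6.** *Consider any regular scoring rule with $r(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$. Then HAEO is coNP-complete, even if votes are unweighted and each agent has revealed only their top one or two candidates.*

The idea is as follows. We try to find rods that lose earnings under every small shift. If we fail, some difference of the score sequence is much smaller than the sequence itself, and we try again with that difference. After a constant number of failures, integrality forces the difference to vanish. This exposes a quadratic, from which we can build the rods directly.

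Let $T$ be the shift operator, $(Tg)(t)=g(t+1)$. We identify a rod with the polynomial $\sum_i\delta_iT^{i-1}$, together with its length. A rod $R$ placed at $t$ then earns $(Rs)(t)$. We write $\|\cdot\|$ for the sum of the absolute values of the coefficients.

**Lemma 2.** *Let $W\ge1$ and $\Lambda\ge100W^2$ be integers, and let $H>0$. Let $C$ be an interval, and let $J$ be $C$ extended by $\Lambda^3$ at both ends. Suppose $|g|\le H$ at all positions within distance $W$ of $J$. Then at least one of the following holds.*

*(a) There is $w\in\{1,\dots,W\}$ with $|(T^w-1)g|\le H/\Lambda$ on $C$.*

*(b) There is a vector $(\phi_t)_{t\in J}$ with $\|\phi\|\le1$ such that*
$$\sum_{t\in J}\phi_t\big(g(t)-g(t+w)\big)\ge H/\Lambda^4\qquad\text{for all }0<|w|\le W.$$

*Proof.* Suppose (b) fails. By the minimax theorem, there is a probability distribution $(\mu_w)_{0<|w|\le W}$ such that the operator $\mu=\sum_w\mu_wT^w$ satisfies $|g-\mu g|\le H/\Lambda^4$ on $J$.

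Put $\nu=(1+\mu)/2$ and $h=32W\Lambda^2$, so that $(h+1)W\le\Lambda^3$. We have $g-\nu^hg=\sum_{i<h}\nu^i(g-\nu g)$. Hence, within distance $W$ of $C$,
$$|g-\nu^hg|\le \frac{hH}{2\Lambda^4}\le\frac{H}{4\Lambda}.\tag{2}$$

Choose $u$ with $\mu_u\ge\gamma$, where $\gamma=1/(2W)$. Then
$$\nu=\gamma\,\frac{1+T^u}{2}+(1-\gamma)\nu'$$
for some convex combination $\nu'$ of shifts. By unimodality of the binomial coefficients,
$$\Big\|(T^u-1)\Big(\frac{1+T^u}{2}\Big)^{x}\Big\|=\frac{2}{2^x}\binom{x}{\lfloor x/2\rfloor}\le\frac{2}{\sqrt{x+1}}.$$
Expand $\nu^h$ binomially, and let $Y$ be a binomial random variable with parameters $h$ and $\gamma$. Since $\mathbb E[1/(Y+1)]\le1/(h\gamma)$, Jensen's inequality gives
$$\|(T^u-1)\nu^h\|\le\mathbb E\frac{2}{\sqrt{Y+1}}\le\frac{2}{\sqrt{h\gamma}}=\frac1{2\Lambda}.$$
Replacing $u$ by $w=|u|$ in the factor $T^u-1$ does not change this norm. Thus $|(T^w-1)\nu^hg|\le H/(2\Lambda)$ on $C$. Applying (2) at $t$ and at $t+w$ gives (a). ∎

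We can test (a) directly. If it fails, linear programming finds $\phi$.

*Proof of Theorem 6.* We build a frame for Lemma 1. Fix positive integers $a\ge8/\varepsilon$ and $b$ such that $s_1\le m^b$ for all $m\ge2$. Put $k=ab+1$. These are constants of the rule.

Given a BIN PACKING instance, let $W=KB$. Let $\Lambda$ be the larger of $(100W)^k$ and a sufficiently large constant. By search, find $m\le\Lambda^a$ whose vector has at least $\Lambda^8$ pieces. Its scores are at most $\Lambda^{k-1}$. All these numbers are polynomial in $W$.

*Step 1: comparable gaps.* Group the positive gaps by powers of two. There are $O(\log\Lambda)$ groups, and by monotonicity each occupies an interval of indices. Any zero gaps come last and contribute no kinks. Take the interval with most kinks and remove $\Lambda$ positions from each end. We obtain an interval $I_0$ with at least $\Lambda^7$ kinks, and a number $\Delta\ge1$, such that
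$$\Delta\le d_t\le2\Delta\quad\text{for all $t$ within distance $\Lambda$ of } I_0.\tag{3}$$

*Step 2: taking differences.* At stage $i$, where $0\le i\le k$, we maintain an interval $I_i\subseteq I_0$ and an operator
$$G_i=(T^{w_1}-1)\cdots(T^{w_i}-1),\qquad 1\le w_1,\dots,w_i\le W.$$
The interval contains at least $\Lambda^7/(4K)^i\ge\Lambda^6$ kinks, and on it
$$|G_is|\le H_i:=\Lambda^{k-1-i}.$$
We start with $G_0=1$.

Cut $I_i$ into $K$ consecutive blocks, each containing at least a fraction $1/(2K)$ of its kinks. Let block $j$ start at $t_j$ and have length $\ell_j+B$. Then $\ell_j\ge\Lambda^5$. We seek rods of lengths $\ell_1,\dots,\ell_K$ for which the *target* placement, with rod $j$ at $t_j$, beats every other placement in $I_i$ by at least $1$. Such rods form a frame on $I_i$.

If $i=k$, go to Step 4. Otherwise, let the *core* of a block be the block with $2\Lambda^3$ positions removed from each end. Each core contains at least a fraction $1/(4K)$ of the kinks of $I_i$. Apply Lemma 2 to each core, with $g=G_is$ and $H=H_i$. If (a) holds for some core, take that core as $I_{i+1}$, set $w_{i+1}=w$, and begin the next stage. If not, (b) holds for every core and we go to Step 3.

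*Step 3: a frame when (b) holds for every core.* Let $\phi^j$ be the vector for block $j$. Define rod $j$ as the sum of a *base* and a *pin*:
$$\underbrace{(K-j)(1+T+\dots+T^{\ell_j-1})}_{\text{base}}\;+\;\underbrace{\frac{5KW\Delta\ell_j\Lambda^4}{H_i}\sum_t\phi^j_t\,T^{t-t_j}G_i}_{\text{pin}} .$$
The bases will fix the order of the rods, and the pins their exact positions. The support of $\phi^j$ avoids $\Lambda^3$ positions at each end of the block. Since $\deg G_i+B\le kW+B\le\Lambda^3$, the pin fits inside the rod.

By (b), shifting rod $j$ from its target by $w$, where $0<|w|\le W$, costs its pin at least $5KW\Delta\ell_j$. Wherever the rod is placed in $I_i$, the pin reads $G_is$ only at positions in $I_i$. Its earnings can therefore never exceed their target amount by more than $10KW\Delta\ell_j\Lambda^4$.

Consider any placement other than the target. Two rods are *inverted* if they appear in the opposite order to the target. A rod is *crossed* if it belongs to an inverted pair. An uncrossed rod $j$ has exactly the rods $1,\dots,j-1$ to its left. As there are only $W$ uncovered positions, it lies within distance $W$ of its target. Call it *settled* if it is on target, and *shifted* otherwise.

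The settled rods cut $I_i$ into stretches, each holding the same rods as in the target. We transform each stretch into its target in three moves. We slide its rods left until they touch, sort them by swapping adjacent inverted rods, and slide them to their targets.

Each slide moves a rod by at most $W$. By (3), the two slides change the earnings of base $j$ by at most $4KW\Delta\ell_j$ in total. Swapping an inverted pair $j<j'$ moves each of the $\ell_j$ positions of rod $j$ left by $\ell_{j'}$, and preserves the union of the two rods. It therefore increases the base earnings by at least $(j'-j)\Delta\ell_j\ell_{j'}$. Since $\ell_j\ell_{j'}\ge\frac12\Lambda^5(\ell_j+\ell_{j'})$, sorting gains at least $\frac12\Lambda^5\Delta\sum_{j\text{ crossed}}\ell_j$.

Adding bases and pins, the target beats the given placement by at least
$$\sum_{j\text{ shifted}}KW\Delta\ell_j+\sum_{j\text{ crossed}}\Delta\ell_j\Big(\tfrac12\Lambda^5-10KW\Lambda^4-4KW\Big).$$
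Some rod is shifted or crossed, and $\Lambda\ge100KW$, so this is at least $1$. We have a frame on $I_i$, and go to Step 5.

*Step 4: a frame when stage $k$ is reached.* Now $G_ks$ is integer valued and $H_k<1$, so $G_ks=0$ on $I_k=[\alpha,\beta]$. Write
$$G_k=(T-1)^kQ,\qquad Q=\prod_{i=1}^k(1+T+\dots+T^{w_i-1}).$$
Then $Qs$ agrees on $[\alpha,\beta+k]$ with a polynomial of some degree $e<k$.

We claim that $e\ge2$. By monotonicity of the gaps, the numbers $((T-1)^2s)(t)=d_t-d_{t+1}$ are all non-negative or all non-positive. The coefficients of $Q$ are non-negative and its constant term is $1$. So $(T-1)^2Qs$ is non-zero at every kink in $I_k$, which proves the claim.

Let $R=(T-1)^{e-2}Q$. On $[\alpha,\beta+1]$ we have
$$(Rs)(t)=a_2t^2+a_1t+a_0,$$
where $2a_2$ is a non-zero integer. The values of $Rs$ are polynomially bounded, and taking differences shows that $a_1$ and $a_2$ are too. Let rod $j$ be
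$$-\frac1{a_2}\Big(R-\big(t_j+\tfrac{a_1}{2a_2}\big)(T-1)R\Big).$$
This has degree at most $kW<\ell_j$, so we can pad it with zeros to length $\ell_j$. Placed at $t$, it earns $-(t-t_j)^2$ plus a constant. Thus the target beats every other placement by at least $1$.

*Step 5: extending the frame.* We now have a frame on some interval $[\alpha,\beta]\subseteq I_0$. Let $S$ be the sum of its absolute entries, and let $E=2s_1S+1$. Add a rod of length $\alpha-2$ with all entries $E$, and a rod of length $m-1-\beta$ with all entries $-E$.

Within $[2,m-1]$, the first new rod earns most at the left end, and loses at least $Ed_{\alpha-1}\ge E$ anywhere else. The second earns most at the right end, and loses at least $Ed_\beta\ge E$ anywhere else. The original rods can gain at most $2s_1S=E-1$ by moving. We therefore have a frame on $[2,m-1]$.

All entries are polynomially bounded and computable in polynomial time. Also $d_1\ge1$ and $s_2\ge1$. Lemma 1 completes the reduction. ∎

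Together with Theorem 3, this identifies the hard regular rules.

**Corollary 1.** *Assume there is $\eta>0$ such that every algorithm for SAT, for all sufficiently large $X$, takes time at least $2^{X^\eta}$ on some input of size at most $X$. Then, for a regular rule, HAEO on truncated profiles is coNP-hard iff $r(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$.*

*Proof.* One direction is Theorem 6. For the other, suppose that a polynomial reduction from unsatisfiability produces at most $X^b$ candidates on inputs of size at most $X$. Let $\varepsilon=\eta/(2b)$. If $r(m)<m^\varepsilon$ for infinitely many $m$, take $X=\lfloor m^{1/b}\rfloor$ for each of them. Theorem 3 solves all inputs of size at most $X$ in time $2^{O(X^{\eta/2}\log X)}$, contradicting the assumption. ∎

The bound on the scores cannot be dropped from Theorem 6 unless P = NP. The vector $s_t=2^{m-t}-1$ is convex and has $m-1$ pieces, yet it is tractable by Theorem 3.

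Some condition on the top scores is also needed. Suppose at least $m/2+1$ places receive the highest score. Then two candidates in the middle of the axis receive that score from every agent. Under our convention on ties, elicitation is never over, however many pieces the rest of the vector has.

## 6 Related work

Conitzer and Sandholm [4] introduced the problem of deciding when elicitation can stop. Walsh separated its coarse and fine versions [20], and studied incomplete single peaked votes on a known axis [19, 20]. The hidden axis question follows his definition of the single peaked problem in [20]. Conitzer [3] studied how many comparisons are needed to elicit single peaked votes, with and without the axis. Faliszewski *et al.* [5] studied how single peakedness on a given axis changes the complexity of manipulation and control.

The closest work is that of Fitzsimmons and Lackner [6]. They proved that deciding whether a compatible axis exists is NP-complete for partial orders, but polynomial for weak orders, which include truncated votes. Theorem 1 uses their betweenness gadget, and Theorem 3 starts from their description of the axes by consecutive ones. Theorems 4 to 6 hold well inside their tractable class.

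Konczak and Lang [12] introduced necessary winners. These can be computed in polynomial time for all scoring rules on partial orders [12, 21]. Imber *et al.* [10] proved the same for spatial voting in fixed dimension, where the candidates' positions are known and the voters' positions are uncertain. These algorithms maximize each agent's margin separately. A hidden axis couples the agents, and our lower bounds show that no comparable algorithm covers all scoring rules unless P = NP.

Several of our tools come from scheduling. The exchange arguments in Theorem 3 are those of Smith [18] and Rothkopf [16], and the dynamic program follows Rothkopf and Lawler and Moore [13]. Using immovable jobs to create bins is a standard device [7]. Höhn and Jacobs [9] proved strong NP-hardness for scheduling with a piecewise linear cost function chosen by the reduction. In Theorem 6, the voting rule dictates the function. Scheduling with reciprocal costs, which resemble Dowdall scores, was recently shown to be NP-complete [15]. Ordinary NP-hardness would not suffice here, since every unit of length costs a candidate. Finally, Lemma 2 is a finite, quantitative form of the Choquet–Deny principle that bounded harmonic functions on the integers are periodic [8]. Its proof uses the familiar binomial smoothing argument for lazy random walks, as in zero–two laws [17].

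## 7 Conclusions

We have shown that a promise of single peakedness can make it harder to decide when to stop eliciting preferences. With a hidden axis and arbitrary pairwise answers, termination is coNP-complete for the cup, plurality and Borda rules. Eliciting from the top down restores tractability for these rules, and gives it for every scoring rule with boundedly many pieces. However, ballots of length two already make termination coNP-complete for the Dowdall rule and for every regular rule with polynomially many pieces.

Some cases remain open. We have not classified rules with non-monotone gaps, equal top scores or superpolynomial scores. Nor have we determined whether a regular rule can be polynomial when its number of pieces is unbounded but grows very slowly.
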